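Claude

*Autonomous unpublished manuscript*

Research Article

# The Optimal Distributed Rate for Separable Monotone Variational Inequalities with Switching, Uniformly Equivalent Constraints

We study separable monotone variational inequalities whose linear constraints are presented by a different system in every round. The systems may switch arbitrarily, provided that their squared residuals stay between $1/\kappa$ and $1$ times that of one unknown reference system. Given $\kappa$, a norm bound, and the number $N$ of rounds, a prediction-correction method with power-law memory reduces the gap and the constraint violation of its averaged iterate at the rate $O(N^{-\gamma})$, where $\gamma=\frac12+\frac2\pi\arctan\kappa^{-1/2}$. For every fixed $\kappa$, this order is optimal among all methods whose blocks communicate only through the current constraints. If a bound $\chi$ on the condition number is also known, a variant reaches accuracy $\epsilon$ in $O(\chi^{1/(2\gamma)}/\epsilon)$ rounds, which for large $\chi$ is optimal among distributed linear-span methods. These exponents fill the interval between the known factors $\sqrt\chi$ for fixed networks and $\chi$ for unrestricted time-varying networks.

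## 1. Introduction

A variational inequality (VI) with separable structure asks for a point $x=(x_1,\dots,x_n)\in\mathcal D$ satisfying

$$\langle x'-x,F(x)\rangle\ge0,\quad\forall x'\in\mathcal D,\tag{1}$$

where

$$F(x)=(f_1(x_1),\dots,f_n(x_n)),\qquad\mathcal D=\{x\in\mathcal X\mid Ax=b\},\qquad\mathcal X=\prod_i\mathcal X_i,\tag{2}$$

and each $f_i$ is monotone. Proximal decomposition methods [1, 2] solve it using the resolvents of the blocks and products with $A$ and $A^T$. The ergodic rate $O(1/N)$ is attainable in this way [2], and it is optimal for first-order methods [3].

Ma, Ni, and Yu [4] proposed a prediction-correction method of this kind for two blocks. With a unit correction step and equal proximal parameters, it can be written in terms of the price $p=A^T\lambda$, where $\lambda$ is the multiplier:

$$\begin{aligned}\tilde x^k&=P_{\mathcal X}\big[x^k-\tfrac1r(F(\tilde x^k)-p^{k-1})\big],\\p^k&=p^{k-1}-\beta A^T(A\tilde x^k-b),\\x^{k+1}&=\tilde x^k+\tfrac1r(p^k-p^{k-1}).\end{aligned}\tag{3}$$

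The constraints enter (3) at one place only, and the correction makes the method contract in a norm that does not involve $A$. This suggests asking whether the same matrix is needed at every iteration.

Suppose that in round $k$ the blocks can use only a system $A_kx=b_k$, with any number of rows, such that

$$\kappa^{-1}\|Ax-b\|^2\le\|A_kx-b_k\|^2\le\|Ax-b\|^2,\quad\forall x.\tag{4}$$

The reference system $(A,b)$ is not available, and the switching may be adversarial and arbitrarily fast. Rows measured with unknown varying gains give one example. The main example is a time-varying network. There $A_k$ is a weighted incidence matrix, the constraints say that all blocks agree, and (4) says that the graph Laplacians are spectrally equivalent. The edge sets may change.

Varying penalty parameters and metrics are usually handled by requiring summable variation [5–7]. For networks, the complexity is expressed through the condition number $\chi$ of the Laplacians. Nonsmooth convex minimization takes $\Theta(\sqrt\chi/\epsilon)$ rounds on a fixed network [8]. Kovalev et al. [9] proved that it takes $\Theta(\chi/\epsilon)$ rounds when the network changes without restriction. The factor $\chi$ is also optimal for smooth strongly convex problems [10] and for Lipschitz strongly monotone VIs [11]. Better bounds are known when changes are rare [12], when a connected subgraph is always present [13], or when links are activated at random [14]. We know of no earlier bound with a power of $\chi$ below one under (4) alone, for any fixed $\kappa>1$.

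We determine the complexity under (4). Put

$$\nu=\frac4\pi\arctan\frac1{\sqrt\kappa}\in(0,1],\qquad\gamma=\frac{1+\nu}2\in\Big(\frac12,1\Big].\tag{5}$$

For fixed $\kappa$, and with the error measures of Section 2, we prove the following.

1. If $\kappa$ and a bound on $\|A\|$ are known, a modification of (3) has ergodic error $O(N^{-\gamma})$ after $N$ rounds. No Lipschitz constant or condition number is needed (Theorem 8).
2. No distributed method has a better order, even with unlimited messages, randomization, and advance knowledge of all the matrices (Theorem 15).
3. If a bound $\chi$ on the condition number of $A^TA$ is also known, $O(\chi^{1/(2\gamma)}/\epsilon)$ rounds suffice. For large $\chi$ and small $\epsilon$, distributed linear-span methods need this many (Theorems 13 and 16).

For instance, $\kappa=3$ gives the orders $N^{-5/6}$ and $\chi^{3/5}/\epsilon$.

The method splits the summation in the price update of (3) into two equal fractional summations, one before and one after the constraints are used. Several tools are borrowed. Constant-phase filters as a protection against uncertain gains go back to Bode [15], our weights are damped versions of those in discrete fractional calculus [16], and the analysis is in the spirit of integral quadratic constraints [17]. The lower bounds combine the moving hub of [10] with an argument of Helson and Szegő [18].

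Section 2 collects assumptions and notation. Section 3 describes the method and proves the upper bounds. Section 4 constructs the matching examples, and Section 5 concludes.

## 2. Preliminaries

*Assumption*

- (A1) Each $\mathcal X_i$ is a closed convex subset of a Euclidean space, and $\mathcal D$ is nonempty.
- (A2) Each $f_i$ is continuous and monotone on $\mathcal X_i$. Its resolvent, which maps $y$ to the unique solution of $x=P_{\mathcal X_i}[y-f_i(x)/r]$, can be evaluated.
- (A3) Condition (4) holds in every round. The number $\kappa\ge1$ and a positive bound $L\ge\|A\|$ are known.

*Error measures.* Let $V=\{x\mid Ax=b\}$. Fix a starting point $x^0$ and numbers $R,\Lambda,G>0$ with $\operatorname{dist}(x^0,\mathcal D)\le R$. For $\bar x\in\mathcal X$ define

$$\begin{gathered}\operatorname{Gap}(\bar x)=\sup\{\langle F(x),\bar x-x\rangle\mid x\in\mathcal D,\ \|x-x^0\|\le R\},\\\mathcal E_1(\bar x)=\operatorname{Gap}(\bar x)+\Lambda\|A\bar x-b\|,\qquad\mathcal E_2(\bar x)=\operatorname{Gap}(\bar x)+G\operatorname{dist}(\bar x,V).\end{gathered}\tag{6}$$

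Suppose that a solution $x^*$ lies within distance $R$ of $x^0$ and has a multiplier with $\|\lambda^*\|\le\Lambda/2$. Then $\operatorname{Gap}(\bar x)\ge\langle\lambda^*,A\bar x-b\rangle$. Hence $\mathcal E_1(\bar x)\le\epsilon$ implies both $\operatorname{Gap}(\bar x)\le\epsilon$ and $\|A\bar x-b\|\le2\epsilon/\Lambda$. The measure $\mathcal E_2$ has the corresponding property when $\|A^T\lambda^*\|\le G/2$.

*Properties.* Let $m$ be the number of rows of $A$, and let $\ell^2$ be the space of square-summable sequences $(u^k)_{k\in\mathbb Z}$ in $\mathbb R^m$. We write $\hat u(z)=\sum_ku^kz^k$ for $|z|=1$. An integral without limits is the mean over the unit circle, so $\|u\|^2=\int|\hat u|^2$. A continuous function on the circle with real Fourier coefficients acts on $\ell^2$ by multiplying $\hat u$, and its adjoint is its complex conjugate.

For an integer $N\ge1$, put

$$\rho=1-\frac1N,\qquad Q(z)=1-\rho z,\qquad H(z)=Q(z)^{-\nu/2}=\sum_{j\ge0}h_jz^j.\tag{7}$$

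Thus $h_0=1$ and $h_j=\rho h_{j-1}(j-1+\nu/2)/j$. We also use

$$c=\frac{\kappa+1}2,\qquad\delta=\frac{\kappa-1}{\kappa+1}=\cos\frac{\nu\pi}2,\tag{8}$$

which satisfy $c(1-\delta)=1$ and $c^2(1-\delta^2)=\kappa$.

**Lemma 1.** *There are symmetric matrices $S_k$ with $\kappa^{-1}I\preceq S_k\preceq I$ such that $A_k^T(A_kx-b_k)=A^TS_k(Ax-b)$ for all $x$.*

*Proof.* By (4), every point of $V$ solves $A_kx=b_k$. Therefore $\kappa^{-1}\|A\xi\|^2\le\|A_k\xi\|^2\le\|A\xi\|^2$ for all $\xi$, and $A\xi\mapsto\|A_k\xi\|^2$ is a well-defined quadratic form on the range of $A$. Let $S_k$ represent it there and be the identity on the orthogonal complement. Then $A_k^TA_k=A^TS_kA$, which gives the claim. □

**Lemma 2.** *On the unit circle, $1/N\le|Q|\le2$. The function $U=H/\overline H$ has modulus one and satisfies*

$$c(\operatorname{Re}U-\delta)\ge\frac12\Big(|Q|+\frac{1-\rho^2}{|Q|}\Big),\qquad c\,|1-\delta U|\le\sqrt\kappa.\tag{9}$$

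*Proof.* The bounds on $|Q|$ are clear. Let $\theta=|\arg Q|<\pi/2$, so that $\operatorname{Re}U=\cos\nu\theta$.

The derivative of $t\mapsto\cos(\nu\arccos t)$ at $t=\cos\theta$ is $\nu\sin(\nu\theta)/\sin\theta$. This is nondecreasing in $\theta$, because $s\cot s$ decreases on $(0,\pi)$. The function is therefore concave on $[0,1]$ and lies above its chord:

$$\cos\nu\theta\ge\delta+(1-\delta)\cos\theta.$$

Since $2|Q|\cos\theta=2\operatorname{Re}Q=|Q|^2+1-\rho^2$, the first inequality follows. In particular $\operatorname{Re}U\ge\delta$, so $|1-\delta U|^2\le1-\delta^2$. □

## 3. The New Algorithm

### 3.1. Description of the Algorithm

**Algorithm 3.**

*Phase 1 (initialization).* Choose $N\ge1$ and $\beta>0$. Set $r=2\beta L^2$, $p^{-1}=0$, and $k=0$. Take $\rho$ and $h_j$ from (7), and write $\tau_k=h_0+\dots+h_k$.

*Phase 2 (prediction).* For all blocks in parallel, solve

$$\tilde x_i^k=P_{\mathcal X_i}\Big[x_i^k-\frac1r\big(f_i(\tilde x_i^k)-\rho p_i^{k-1}\big)\Big].\tag{10}$$

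Use the current constraints once, at a weighted mean of the predictors, and form the price:

$$y^k=\frac1{\tau_k}\sum_{j=0}^kh_{k-j}\tilde x^j,\qquad g^k=\tau_kA_k^T(A_ky^k-b_k),\qquad p^k=-\beta\sum_{j=0}^kh_{k-j}g^j.\tag{11}$$

*Phase 3 (correction).* Set

$$x^{k+1}=\tilde x^k+\frac1r(p^k-\rho p^{k-1}).\tag{12}$$

*Phase 4 (termination).* If $k=N-1$, return $\bar x=\frac1N\sum_{j<N}\tilde x^j$. Otherwise increase $k$ by one and return to Phase 2.

*Remark 4.* Only $g^k$ requires communication. On a network, each block sends one vector to its current neighbors. If the constraints are fixed, $\nu=1$, and $\rho$ is replaced by $1$, then $H^2=(1-z)^{-1}$ and we recover (3).

*Remark 5.* Simply inserting $(A_k,b_k)$ into (3) fails for every $\kappa>1$ and all fixed $r,\beta>0$. Take $\mathcal X=\mathbb R$, $F=0$, $b_k=0$, and $\beta A_k^2/r=\eta^2s_k$ with $s_k\in\{1,1/\kappa\}$. In the variables $(x^k,p^{k-1}/(r\eta))$, one step has the matrix

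$$I+\eta\begin{pmatrix}0&1\\-s_k&0\end{pmatrix}+O(\eta^2).$$

Alternate $\lfloor\pi/(2\eta)\rfloor$ steps with $s_k=1$ and $\lfloor\pi\sqrt\kappa/(2\eta)\rfloor$ steps with $s_k=1/\kappa$. As $\eta\to0$, the period map tends to $\operatorname{diag}(-\sqrt\kappa,-1/\sqrt\kappa)$. The iteration is therefore exponentially unstable for small $\eta$.

### 3.2. Contractive Properties

The first lemma is the usual estimate for a correction of this type. It holds however the prices are produced.

**Lemma 6.** *Let $r>0$, $\rho\in[0,1]$, and $p^{-1}=0$, and let $p^0,p^1,\dots$ be arbitrary. If (10) and (12) hold, then for every $x\in\mathcal X$,*

$$N\langle F(x),\bar x-x\rangle\le\frac r2\|x^0-x\|^2+\sum_{k=0}^{N-1}\Big(\langle p^k,\tilde x^k-x\rangle+\frac1{2r}\|p^k-\rho p^{k-1}\|^2\Big).\tag{13}$$

*Proof.* Monotonicity, (10), and (12) give, in this order,

$$\begin{aligned}\langle F(x),\tilde x^k-x\rangle&\le\langle F(\tilde x^k),\tilde x^k-x\rangle\\&\le\langle r(x^k-\tilde x^k)+\rho p^{k-1},\tilde x^k-x\rangle\\&=\langle r(x^k-x^{k+1})+p^k,\tilde x^k-x\rangle.\end{aligned}$$

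Moreover,

$$2\langle x^k-x^{k+1},\tilde x^k-x\rangle=\|x^k-x\|^2-\|x^{k+1}-x\|^2-\|x^k-\tilde x^k\|^2+\|x^{k+1}-\tilde x^k\|^2.$$

Substitute (12) in the last term and sum over $k$. □

The next lemma is the core of the analysis. It controls the price terms over the whole run at once.

**Lemma 7.** *Let $e,w\in\ell^2$, with $e^k=0$ unless $0\le k<N$. Put $u=He$ and $\lambda=-\beta Hw$, and suppose that*

$$\langle u-w,\kappa w-u\rangle\ge0.\tag{14}$$

*Then, for every $\Lambda\ge0$,*

$$\langle\lambda,e\rangle+\frac1{4\beta}\|Q\lambda\|^2+\Lambda\Big\|\sum_ke^k\Big\|\le\frac{2\kappa\Lambda^2}\beta N^{1-\nu}.\tag{15}$$

*Proof.* Dividing by $\beta$ and replacing $\Lambda$ by $\Lambda/\beta$, we may assume $\beta=1$. Choose $\mu\in\mathbb R^m$ with $\|\mu\|=\Lambda$ and $\langle\mu,\sum e^k\rangle=\Lambda\|\sum e^k\|$. Define the scalar sequence

$$\phi^k=\begin{cases}\rho^{-k},&k<0,\\1,&0\le k<N,\\\rho^{k-N+1},&k\ge N,\end{cases}$$

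and put $\psi=\overline H^{-1}(\phi\mu)$ and $\zeta=Uw-\psi$. Since $\phi=1$ on the support of $e$,

$$-\langle\lambda,e\rangle-\Lambda\Big\|\sum_ke^k\Big\|=\langle Hw-\phi\mu,H^{-1}u\rangle=\langle\zeta,u\rangle.\tag{16}$$

Condition (14) is equivalent to $\|u-cw\|\le c\delta\|w\|$. As $U$ is unitary,

$$\begin{aligned}\langle\zeta,u\rangle&\ge c\langle\zeta,w\rangle-\frac{c\delta}2\big(\|\zeta\|^2+\|w\|^2\big)\\&=c\big(\langle Uw,w\rangle-\delta\|w\|^2\big)-c\langle\psi,(1-\delta U)w\rangle-\frac{\kappa-1}4\|\psi\|^2.\end{aligned}$$

By Lemma 2, the right-hand side is at least

$$\int\Big(\frac{|Q|}2|\hat w|^2+\frac{1-\rho^2}{2|Q|}|\hat w|^2-\sqrt\kappa\,|\hat\psi||\hat w|-\frac\kappa4|\hat\psi|^2\Big).$$

Minimizing over $|\hat w|$ shows that the two middle terms together are at least $-\kappa|Q||\hat\psi|^2/(2(1-\rho^2))$. The last term has the same lower bound, because $|Q|\ge1-\rho\ge(1-\rho^2)/2$. Hence

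$$\langle\zeta,u\rangle\ge\frac12\int|Q||\hat w|^2-\frac\kappa{1-\rho^2}\int|Q||\hat\psi|^2.\tag{17}$$

For the first integral, $|Q|^{1-\nu}\le2$ gives

$$\|Q\lambda\|^2=\int|Q|^{2-\nu}|\hat w|^2\le2\int|Q||\hat w|^2.\tag{18}$$

For the second, $(Q\phi)^k$ equals $(1-\rho^2)\rho^{-k}$ for $k\le0$, equals $1-\rho$ for $0<k<N$, and vanishes for $k\ge N$. Thus

$$\|Q\phi\|^2=(1-\rho^2)+(N-1)(1-\rho)^2\le2(1-\rho^2).$$

Since $|Q|\ge1/N$ and $\nu\le1$,

$$\int|Q||\hat\psi|^2=\Lambda^2\int|Q|^{1+\nu}|\hat\phi|^2\le\Lambda^2N^{1-\nu}\|Q\phi\|^2\le2(1-\rho^2)\Lambda^2N^{1-\nu}.\tag{19}$$

Combining (16)–(19) proves (15). □

**Theorem 8.** *Under (A1)–(A3), the output of Algorithm 3 satisfies, for all $x\in\mathcal D$ and $\Lambda\ge0$,*

$$\langle F(x),\bar x-x\rangle+\Lambda\|A\bar x-b\|\le\frac{\beta L^2\|x^0-x\|^2}N+\frac{2\kappa\Lambda^2}{\beta N^\nu}.\tag{20}$$

*In particular, the choice $\beta=\sqrt{2\kappa}\,\Lambda N^{1-\gamma}/(LR)$ gives*

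$$\mathcal E_1(\bar x)\le\sqrt{8\kappa}\;LR\Lambda\,N^{-\gamma}.\tag{21}$$

*Proof.* Let $e^k=A\tilde x^k-b$ for $0\le k<N$. For all other $k$, put $e^k=0$ and $S_k=I$. Define $u=He$, $w^k=S_ku^k$, and $\lambda=-\beta Hw$. The eigenvalues of $S_k$ lie in $[1/\kappa,1]$, so (14) holds term by term.

For $0\le k<N$, (11) and Lemma 1 give

$$u^k=\tau_k(Ay^k-b),\qquad g^k=A^Tw^k,\qquad p^k=A^T\lambda^k,$$

and $\lambda^{-1}=0$. For $x\in\mathcal D$, the sum in (13) is therefore at most

$$\langle\lambda,e\rangle+\frac{L^2}{2r}\|Q\lambda\|^2=\langle\lambda,e\rangle+\frac1{4\beta}\|Q\lambda\|^2.$$

Apply Lemma 7, use $\sum e^k=N(A\bar x-b)$, and divide by $N$. This proves (20), and (21) follows by substitution. □

*Remark 9.* The proof covers two further cases. For a nonsmooth convex objective $\vartheta$, use its proximal map in (10). Then (13) and (20) hold with $\vartheta(\bar x)-\vartheta(x)$ in place of $\langle F(x),\bar x-x\rangle$.

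Also, (14) is equivalent to

$$\Big\|w-\frac{1+\kappa^{-1}}2u\Big\|\le\frac{1-\kappa^{-1}}2\|u\|.\tag{22}$$

So (20) holds for a fixed system whose residual is measured with an arbitrary relative error of at most $\delta<1$, if each measurement is divided by $1+\delta$. In these terms, $\gamma=1-\pi^{-1}\arcsin\delta$.

As written, (11) stores the whole history. This can be avoided.

**Proposition 10.** *For fixed $\kappa$, the weights can be chosen so that each block stores $O(\log^2N)$ vectors and, with a suitable $\beta$, (21) holds up to a factor depending only on $\kappa$.*

*Proof.* We may assume that $N$ is large. Put $\eta=1/\log N$ and $\kappa'=(1+3\eta)/(\kappa^{-1}-3\eta)$. Let $\nu',\gamma',H'$ correspond to $\kappa'$. The number $a=\nu'/2$ is at most $1/2$ and is bounded away from zero. On the unit circle,

$$H'=Q^{-a}=\int_{-\infty}^\infty\Phi(t)\,dt,\qquad\Phi(t)=\frac{\sin\pi a}\pi\,\frac{e^{(1-a)t}}{Q+e^t}.$$

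Since $|Q+e^t|\ge\max\{|Q|,e^t\}$, we have $|\Phi'|\le2|\Phi|$ and $\int_{-\infty}^\infty|\Phi|\,dt=O(|H'|)$. Since $1/N\le|Q|\le2$, the range $|t|>C\log N$ contributes at most $\eta|H'|/2$ for a suitable $C=C(\kappa)$. A Riemann sum whose mesh is a small multiple of $\eta$ therefore has $O(\log^2N)$ terms and equals $H'(1+\Delta)$ with $|\Delta|\le\eta$.

Use the Taylor coefficients of this sum, divided by $\sqrt{1+3\eta}$, as the weights. Each term is a positive multiple of $(1+e^t-\rho z)^{-1}$. It is applied by a first-order recursion that stores one vector.

Let $S$ act on $\ell^2$ by $(Su)^k=S_ku^k$. The prices are now $A^T\lambda^k$, where

$$\lambda=-\beta H'w,\qquad w=\frac{(1+\Delta)S(1+\Delta)}{1+3\eta}\,u,\qquad u=H'e.$$

Because $\|(1+\Delta)S(1+\Delta)-S\|\le3\eta$, the pair $u,w$ satisfies (22) with $\kappa'$. The proof of Theorem 8 then gives (21) with $\kappa'$ and $\gamma'$. Finally $\gamma-\gamma'=O(1/\log N)$, so $N^{-\gamma'}=O(N^{-\gamma})$. □

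### 3.3. Constraints with a Known Condition Number

Assume in addition that a number $\chi\ge1$ is known for which

$$\|Ax-b\|\ge L\chi^{-1/2}\operatorname{dist}(x,V),\quad\forall x.\tag{23}$$

Let $N_0=\lceil(200\kappa\chi)^{1/(2\gamma)}\rceil$. Write $\Pi(x^0)$ for the output of Algorithm 3 with $N=N_0$, $\beta=1$, $F=0$, and $\mathcal X$ equal to the whole space.

**Corollary 11.** *Under (A1), (A3), and (23), every run satisfies*

$$P_V\Pi(x^0)=P_Vx^0,\qquad\operatorname{dist}(\Pi(x^0),V)\le\tfrac15\operatorname{dist}(x^0,V).\tag{24}$$

*Proof.* All iterates lie in $x^0+\operatorname{range}A^T$, which gives the equality. Taking $x=P_Vx^0$ in (20) and optimizing over $\Lambda$ gives

$$\|A\Pi(x^0)-b\|\le\sqrt{8\kappa}\,LN_0^{-\gamma}\operatorname{dist}(x^0,V).$$

Now use (23). □

On a connected network, $P_V$ is averaging. Thus the average can be computed to relative accuracy $\epsilon$ in $O(\chi^{1/(2\gamma)}\log(1/\epsilon))$ rounds. To solve (1) without a logarithmic loss, we carry the error of each run into the next. This is the error feedback used in [9, 10].

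**Algorithm 12.** Set $r=3G/R$, $\beta=r/9$, and $p^{-1}=z^{-1}=0$. For $k=0,\dots,T-1$, perform (10) and (12) with $\rho=1$, replacing (11) by

$$z^k=\Pi\Big(\frac{kz^{k-1}+\tilde x^k}{k+1}\Big),\qquad p^k=\beta\Big((k+1)z^k-\sum_{j=0}^k\tilde x^j\Big).\tag{25}$$

Each call of $\Pi$ uses the next $N_0$ systems. Return $\bar x=\frac1T\sum_{k<T}\tilde x^k$.

**Theorem 13.** *Under (A1)–(A3) and (23), Algorithm 12 gives $\mathcal E_2(\bar x)\le3GR/T$. Hence accuracy $\epsilon\le GR$ is reached with $\lceil3GR/\epsilon\rceil$ resolvent evaluations per block and*

$$O\big((\kappa\chi)^{1/(2\gamma)}\,GR/\epsilon\big)$$

*rounds.*

*Proof.* Put

$$e^k=\tilde x^k-P_V\tilde x^k,\qquad s^k=\sum_{j\le k}e^j,\qquad\xi^k=(k+1)(z^k-P_Vz^k).$$

Since $P_V$ is affine, (24) and induction give $(k+1)P_Vz^k=\sum_{j\le k}P_V\tilde x^j$. Consequently

$$p^k=\beta(\xi^k-s^k),\qquad\|\xi^k\|\le\tfrac15\|\xi^{k-1}+e^k\|,\qquad\xi^{-1}=0.$$

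Taking sequence norms over $0\le k<T$, we obtain $\|\xi\|\le\|e\|/4$. It follows that

$$\frac1{2r}\sum_k\|p^k-p^{k-1}\|^2\le\frac{\beta^2}{2r}\big(\|e\|+2\|\xi\|\big)^2\le\frac\beta8\|e\|^2.$$

For $x\in\mathcal D$ we have $\langle p^k,\tilde x^k-x\rangle=\langle p^k,e^k\rangle$. The identity $2\sum_k\langle s^k,e^k\rangle=\|s^{T-1}\|^2+\|e\|^2$ yields

$$\sum_k\langle p^k,e^k\rangle\le-\frac\beta2\|s^{T-1}\|^2-\frac\beta4\|e\|^2.$$

Finally, $\|s^{T-1}\|=T\operatorname{dist}(\bar x,V)$. Lemma 6 therefore gives

$$T\mathcal E_2(\bar x)\le\frac{rR^2}2+G\|s^{T-1}\|-\frac\beta2\|s^{T-1}\|^2\le\frac{rR^2}2+\frac{G^2}{2\beta}=3GR.\qquad\square$$

## 4. Worst-Case Examples

A method that could keep using $A_0$ would face no switching at all, so lower bounds require a model of access. We use two standard ones.

A method is *distributed* if $f_i$ is initially known only to block $i$, and in round $k$ two blocks can exchange messages only if they occur in a common row of $A_k$. Computation, memory, message length, and randomization are unrestricted. All sets, matrices, and parameters may be known in advance. After $N$ rounds, block $i$ returns $\bar x_i\in\mathcal X_i$.

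On a network, a distributed method is a *linear-span* method if each block starts from the zero vector and obtains new vectors, including its output, only in the following ways (compare [8, 9]):

- receiving them from its neighbors;
- forming linear combinations with arbitrary scalars;
- applying $f_i$, $P_{\mathcal X_i}$, or its resolvent with any parameter.

Algorithms 3 and 12 are distributed. On networks, with $x^0=0$, they are linear-span methods.

We first construct equivalent networks through which information travels slowly.

**Lemma 14.** *For each $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For every integer $M\ge1$ there are connected weighted graphs on $\{0,\dots,3M-1\}$, with Laplacians $W$ and $W_v$ for $M\le v<2M$, such that*

1. *the nonzero eigenvalues of $W$ lie in $[c_\kappa M^{-2\gamma},1]$;*
2. *$\kappa^{-1}W\preceq W_v\preceq W$;*
3. *the graph of $W_v$ has no edge $\{i,j\}$ with $i<v<j$.*

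*Proof.* For $\kappa=1$, let every graph be the path with weights $1/4$. Its smallest nonzero eigenvalue is $\sin^2(\pi/(6M))\ge(3M)^{-2}$.

Let $\kappa>1$ and $\alpha=1-\gamma\in(0,1/2)$. Then $\sin\pi\alpha=\delta$. The function $\varphi(z)=(1-z)^{-2\alpha}$ belongs to the Hardy space $H^1$. The Fourier coefficients of $|\varphi|$ are given by the classical formula (see [19])

$$t_j=t_{-j}=\frac{\sin\pi\alpha}\pi\,\frac{\Gamma(1-2\alpha)\Gamma(j+\alpha)}{\Gamma(j+1-\alpha)}=\frac\delta\pi\int_0^1s^{j+\alpha-1}(1-s)^{-2\alpha}\,ds,\quad j\ge0.\tag{26}$$

For an integer interval $[l,l']$, put $\eta_j=x_j-x_{j-1}$ and define

$$q_{[l,l']}(x)=\sum_{i,j=l+1}^{l'}t_{i-j}\eta_i\eta_j=\int\Big|\sum_{j=l+1}^{l'}\eta_jz^j\Big|^2|\varphi|.\tag{27}$$

The matrix of this form annihilates constants. For $i<j$ in $[l,l']$, let $\iota\in\{0,1,2\}$ count how many of $i,j$ are interior to the interval. The $(i,j)$ entry is the negative of

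$$t_{j-i-1},\qquad t_{j-i-1}-t_{j-i},\qquad\text{or}\qquad t_{j-i-1}-2t_{j-i}+t_{j-i+1},$$

for $\iota=0,1,2$, respectively. By (26), this quantity equals

$$\frac\delta\pi\int_0^1s^{j-i+\alpha-2}(1-s)^{\iota-2\alpha}\,ds>0.$$

So (27) is the Laplacian form of a weighted complete graph on $[l,l']$.

Let $q=q_{[0,3M-1]}$. Its diagonal entries are at most $2t_0$, so its eigenvalues are at most $4t_0$. Each of its edge weights is at least

$$\frac\delta\pi\int_0^1s^{3M-1}(1-s)^{2-2\alpha}\,ds\ge c'M^{-1-2\gamma},$$

where $c'>0$ depends only on $\kappa$. Comparison with the uniformly weighted complete graph shows that the nonzero eigenvalues of $q$ are at least $3c'M^{-2\gamma}$.

Now let $q_v=q_{[0,v]}+q_{[v,3M-1]}$. Its graph consists of two complete graphs joined at the hub $v$. We compare $q_v$ with $q$ by the argument of [18]. Write $a_-(z)=\sum_{j\le v}\eta_jz^j$ and $a_+(z)=\sum_{j>v}\eta_jz^j$. On the circle, $a_+\overline{a_-}$ contains only positive powers of $z$. Hence $\int a_+\overline{a_-}\varphi=0$, and

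$$q(x)-q_v(x)=2\operatorname{Re}\int a_+\overline{a_-}\big(|\varphi|-\varphi\cos\pi\alpha\big).$$

Since $|\arg\varphi|\le\pi\alpha$, the factor in parentheses has modulus at most $|\varphi|\sin\pi\alpha=\delta|\varphi|$. Thus

$$|q(x)-q_v(x)|\le\delta\int\big(|a_-|^2+|a_+|^2\big)|\varphi|=\delta q_v(x).$$

As $(1-\delta)/(1+\delta)=1/\kappa$, this gives $\kappa^{-1}q\le(1-\delta)q_v\le q$. Take $W$ and $W_v$ to be the matrices of $q/(4t_0)$ and $(1-\delta)q_v/(4t_0)$. □

In the examples below, the blocks are the vertices, $x^0=0$, and $b=b_k=0$. The matrices $A$ and $A_k$ are the weighted incidence matrices of the Laplacians $L^2W$ and $L^2W_{v(k)}$, acting on each coordinate of the blocks. The hub moves according to

$$v(k)=M+(k\bmod M).\tag{28}$$

Then (A3) holds, and $V$ consists of the vectors whose blocks are all equal. Put $I_-=\{0,\dots,M-1\}$ and $I_+=\{2M,\dots,3M-1\}$.

**Theorem 15.** *Let $\kappa\ge1$, $N\ge1$, and $L,R,\Lambda>0$. For every distributed method using $N$ rounds, there is a problem satisfying (A1)–(A3), with scalar blocks and constant operators, on which*

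$$\mathbb E\,\mathcal E_1(\bar x)\ge\sqrt{c_\kappa/6}\;LR\Lambda\,N^{-\gamma}.\tag{29}$$

*The problem has a solution within distance $R$ of $x^0$, with a multiplier of norm at most $\Lambda/2$.*

*Proof.* Take $M=N$, and put

$$t=\frac R{\sqrt{3N}},\qquad\sigma=L\sqrt{c_\kappa}\,N^{-\gamma},\qquad a=\frac{\Lambda\sigma}{\sqrt{2N}}.$$

Let $\mathcal X_i=[-t,t]$. For a sign $s\in\{-1,1\}$, let $f_i=sa$ on $I_-$ and $f_i=0$ elsewhere. The point $x^*=-st(1,\dots,1)$ has norm $R$ and is a solution with multiplier zero.

By property 3 of Lemma 14 and induction, after $k\le N$ rounds only the blocks $i<N+k$ can have information about $s$. The outputs on $I_+$ therefore have the same distribution for both signs.

Let $m_\pm$ be the mean of $\bar x$ over $I_\pm$. The difference of the indicator vectors of $I_-$ and $I_+$ is orthogonal to $V$. Hence

$$\|A\bar x\|\ge\sigma\operatorname{dist}(\bar x,V)\ge\sigma\sqrt{N/2}\,|m_--m_+|.$$

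Using $x^*$ in the definition of the gap, we obtain

$$\mathcal E_1(\bar x)\ge aN(t+sm_-)+aN|m_--m_+|\ge aN(t+sm_+).$$

Choose $s$ with $s\,\mathbb Em_+\ge0$. Then $\mathbb E\,\mathcal E_1(\bar x)\ge aNt=\Lambda\sigma R/\sqrt6$, which is (29). □

For the second bound, information must cross the network many times. We split a chain of coordinates between two distant groups, following [8, 20].

**Theorem 16.** *Let $\kappa\ge1$, $\chi\ge1/c_\kappa$, $N\ge1$, and $R,G>0$. Put $M=\lfloor(c_\kappa\chi)^{1/(2\gamma)}\rfloor$. There is a problem with affine operators, satisfying (A1)–(A3) and (23), on which every distributed linear-span method using $N$ rounds has*

$$\mathcal E_2(\bar x)\ge\frac{GR}{20}\min\Big\{1,\frac MN\Big\}.\tag{30}$$

*The problem has a solution within distance $R$ of $x^0$, with $\|A^T\lambda^*\|\le G/2$.*

*Proof.* The choice of $M$ ensures (23). Let $T=\lceil N/M\rceil$, $d=2T$, and $\mathcal X_i=[-1,1]^d$. By rescaling the variables and the operators, it suffices to treat $R=\sqrt{3Md}$ and $G=2\sqrt{2Md}$.

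Let $\mathbf e_j$ be the coordinate vectors, and put $J_j=\mathbf e_j\mathbf e_{j+1}^T-\mathbf e_{j+1}\mathbf e_j^T$ for $1\le j<d$. Define

$$f_i(y)=\sum_{j\text{ even}}J_jy-\mathbf e_1\quad(i\in I_-),\qquad f_i(y)=\sum_{j\text{ odd}}J_jy\quad(i\in I_+),$$

and $f_i=0$ otherwise. These operators are monotone because each $J_j$ is skew-symmetric.

Let $x^*$ have all entries equal to one. Then

$$\|x^*\|=R,\qquad\|F(x^*)\|\le G/2,\qquad\sum_if_i(x_i^*)=-M\mathbf e_d.$$

Thus $x^*$ is a solution, with $A^T\lambda^*=F(x^*)-P_VF(x^*)$ of norm at most $G/2$.

Let $Z_j=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$, with $Z_0=\{0\}$. Each operator, projection, and resolvent acts separately on pairs of coordinates or single coordinates. It follows that local operations preserve $Z_j$ for odd $j$ on $I_-$, for even $j$ on $I_+$, and for all $j$ on the remaining blocks.

Divide the rounds into sweeps of length $M$, as in (28), numbered from zero. Suppose that all stored vectors lie in $Z_{2l}$ when sweep $l$ begins. After $k\le M$ rounds of this sweep and any local operations, the vectors of the blocks $i\ge M+k$ lie in $Z_{2l}$, and all other vectors lie in $Z_{2l+1}$. This follows by induction on $k$ from the invariances above and property 3 of Lemma 14. In particular, all vectors lie in $Z_{2l+2}$ when the next sweep begins.

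There are at most $T$ sweeps, so every output lies in $Z_{2T-1}$ and has last coordinate zero. The same is true of the blocks of $P_V\bar x$. Therefore

$$\mathcal E_2(\bar x)\ge\langle F(x^*),\bar x-x^*\rangle+G\operatorname{dist}(\bar x,V)\ge\langle F(x^*),P_V\bar x-x^*\rangle=M.$$

Since $GR=4\sqrt6\,MT<10MT$ and $T\le2\max\{1,N/M\}$, (30) follows. □

## 5. Conclusions

For every fixed $\kappa$, arbitrary switching among constraints satisfying (4) leads to the optimal distributed rate $\Theta(N^{-\gamma})$, with $\gamma=\frac12+\frac2\pi\arctan\kappa^{-1/2}$. With a known, sufficiently large condition number $\chi$ and $\epsilon<GR/20$, distributed linear-span methods need $\Theta(\chi^{1/(2\gamma)}GR/\epsilon)$ rounds. Both bounds are attained by keeping the prediction-correction structure of [4] and changing how the price is formed.

The upper bounds concern averaged iterates and require a known bound on $\kappa$. The lower bounds use weighted graphs, and they match the upper bounds up to factors depending on $\kappa$. We have not tested the methods numerically. Whether a distributed method can attain the same rates without knowing $\kappa$ is left open.
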